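# THE COST OF THE TRANSLATION PROPERTY FOR A QUADRATIC LOSS FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is the minimax estimation of a location parameter. The reader is supposed to know section 3 of Girshick and Savage [2], whose terms we use. A sample of size $n$ gives rise to three numbers: the least risk $V_n$ of an estimate with the translation property, the minimax risk $\bar V_n$, and the supremum $\underline V_n$ of the Bayes risks. For a real parameter and the loss

$$W(g,\theta)=\|g-\theta\|^2, \tag{1.1}$$

Girshick and Savage proved that all three agree, and they expected their results to carry over to quadratic forms. In finitely many dimensions this equality is a case of the Hunt–Stein principle [7], [1]. They also showed, with another loss, that $V_1$ can exceed $\bar V_1$. Their example suggests a question which we have not seen asked. When the translation property costs the statistician something, how many observations does it cost?

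We treat (1.1) with $\theta$ in a separable Hilbert space, as when each observation is a curve. The errors are assumed only to be independent and identically distributed with a finite second moment. It is first shown (in section 2) that the problem is always closed, that is, $\underline V_n=\bar V_n$, and that it has a minimax estimate of constant risk, given by an orthogonal projection. This estimate need not be Pitman's [10]. From it we deduce (in section 3) that

$$V_1=\bar V_1\ \ge\ 2V_2\ \ge\ 2\bar V_2\ \ge\ 3V_3\ \ge\ 3\bar V_3\ \ge\ \cdots. \tag{1.2}$$

Thus the translation property never costs more than one observation.

Whether it can cost anything depends on the eigenvalues $\sigma_i^2$ of the error covariance. If $\sum\sigma_i<\infty$, it cannot. If $\sum\sigma_i=\infty$, then for each $n\ge2$ there is an error distribution with the given covariance (constructed in section 4) for which Pitman's estimate is as little better than the sample mean as we please, while another estimate from the same $n$ observations equals $\theta$ with probability one for every $\theta$. For such a covariance every nonnegative sequence satisfying (1.2), and beginning with the trace, can be approximated by actual risks (as is shown in section 5). Hence (1.2) cannot be improved.

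The closest earlier work known to us is that of Luschgy [9], who gave sufficient conditions for $V_n=\bar V_n$ in a Banach space, and that of Kagan, Yu, Barron and Madiman [6], who proved in finite dimensions that $nV_n$ is nonincreasing. Our results concern what happens when $V_n\neq\bar V_n$. They place the minimax risks between the terms of the sequence in [6] and determine which positions are possible. The related convolution theorem has also been studied in infinite dimensions [5], where it can fail [11].

## 2. Minimax estimates when the location parameter lies in a Hilbert space

Let $H$ be a real separable Hilbert space, and let $F$ be a distribution on $H$ with mean zero and finite second moment $\tau>0$. Let $\sigma_i^2$ be the positive eigenvalues of its covariance operator $\Sigma$, with orthonormal eigenvectors $e_i$, so that $\tau=\sum\sigma_i^2$. Let $z=(z_1,\dots,z_n)$ be a sample from $F$. The statistician observes

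$$x=z+\theta=(z_1+\theta,\dots,z_n+\theta),\qquad\theta\in H.$$

An estimate is a Borel map $g:H^n\to H$. If it is written as $g(x)=\bar x-s(x)$, its risk is

$$\rho(s,\theta)=E\|\bar z-s(z+\theta)\|^2. \tag{2.1}$$

The Bayes risk of an *a priori* distribution $G$ is

$$r(G)=\inf_s\int\rho(s,\theta)\,dG(\theta)=E\|\bar z-E(\bar z\mid z+\theta)\|^2, \tag{2.2}$$

where in the last member $\theta$ has distribution $G$ and is independent of $z$. Put $\bar V_n=\inf_s\sup_\theta\rho(s,\theta)$ and $\underline V_n=\sup_G r(G)$.

The translation property, $g(x+\theta)=g(x)+\theta$, means that $s$ depends only on the differences $y=(x_j-x_1)_j=(z_j-z_1)_j$. The best such estimate is Pitman's, $\bar x-E(\bar z\mid y)$, and

$$\underline V_n\le\bar V_n\le V_n=E\|\bar z-E(\bar z\mid y)\|^2\le\tau/n. \tag{2.3}$$

Call a Borel function $s$ *almost invariant* if, for each $\theta$, $s(z+\theta)=s(z)$ with probability one. The exceptional set may depend on $\theta$. Let $\mathcal M$ consist of the elements of $L^2(F^n;H)$ which have an almost invariant version.

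The subspace $\mathcal M$ is closed. Indeed, a convergent sequence of almost invariant functions has a subsequence which converges almost surely, and the pointwise limit of that subsequence, defined as zero where it does not exist, is almost invariant. Let $s^*$ be an almost invariant version of the projection of $\bar z$ on $\mathcal M$.

**THEOREM 2.1.** *The problem is closed, and $g^*(x)=\bar x-s^*(x)$ is an unbiased minimax estimate with constant risk $\underline V_n=\bar V_n$.*

The proof requires two lemmas. In them $v$ denotes the supremum of $r(G)$ over distributions of bounded support.

**LEMMA 1.** *For all $R,\epsilon>0$ there is a bounded Borel $s$ such that $\rho(s,\theta)\le v+\epsilon$ for $\|\theta\|\le R$.*

PROOF. This is the usual separation argument, applied in the weak topology. Let $\mathcal C$ be the space of bounded continuous $H$-valued functions of finitely many continuous linear functionals on $H^n$. It is dense in $L^2(\mu;H)$ for every Borel probability $\mu$ on $H^n$, so the infimum in (2.2) may be taken over $\mathcal C$.

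In the weak topology the ball $B$ of radius $R$ is compact and metrizable, with the usual Borel sets. For $s\in\mathcal C$, the function $\rho(s,\cdot)$ is weakly continuous on $B$ by dominated convergence. The weakly continuous functions which majorize some such $\rho(s,\cdot)$ form a convex set. If the lemma were false, this set would miss the open convex set of functions with maximum less than $v+\epsilon$. The Hahn–Banach and Riesz theorems would then give a probability $G$ on $B$ with $r(G)\ge v+\epsilon$, which is impossible.

**LEMMA 2.** *For all $R,\epsilon>0$ there is a bounded Borel $t$ such that*

$$\rho(t,0)\le v+\epsilon,\qquad \sup_{\|\theta\|\le R}E\|t(z+\theta)-t(z)\|^2\le8\epsilon. \tag{2.4}$$

PROOF. Choose $G$, supported in a ball $\|\eta\|\le R_0$, with $r(G)\ge v-\epsilon$. Take $s$ from lemma 1 for the radius $R+R_0$. If $\|\theta\|\le R$, the functions $s(x)$ and $s(x+\theta)$ both have expected risk at most $v+\epsilon$ under $G$. Their average has expected risk at least $v-\epsilon$. The parallelogram law gives

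$$\int E\|s(z+\eta+\theta)-s(z+\eta)\|^2\,dG(\eta)\le8\epsilon.$$

By Jensen's inequality, $t(x)=\int s(x+\eta)\,dG(\eta)$ satisfies (2.4).

PROOF OF THEOREM 2.1. Take $t_k$ from lemma 2 with $R=k$ and $\epsilon=4^{-k}$. These functions are bounded in $L^2(F^n;H)$. By weak compactness and Mazur's lemma, there are finite convex combinations $u_k$ of $t_k,t_{k+1},\dots$ such that $u_k(z)$ converges in mean square. After passing to a subsequence, it also converges almost surely.

By convexity $u_k$ satisfies (2.4) with $R=k$ and $\epsilon=4^{-k}$. Therefore, for every $\theta$,

$$\sum_kE\|u_k(z+\theta)-u_k(z)\|^2<\infty,$$

and $u_k(z+\theta)$ almost surely has the same limit as $u_k(z)$. Let $s=\lim u_k$ where the limit exists, and $s=0$ elsewhere. Then $s$ is almost invariant and $\rho(s,0)\le v$. Since $\rho(s^*,\theta)$ is constant,

$$\bar V_n\le\rho(s^*,0)\le\rho(s,0)\le v\le\underline V_n\le\bar V_n.$$

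Finally, $g^*$ is unbiased because $\mathcal M$ contains the constants.

The cost of the translation property thus comes entirely from the difference between almost invariant and invariant functions. Sometimes there is no difference.

**THEOREM 2.2.**¹ *If $\sum\sigma_i<\infty$, then $\bar V_n=V_n$ for all $n$.*

PROOF. Let $G$ be the centered normal distribution with covariance $\Sigma^{1/2}$. Since $E\sum\langle z_1,e_i\rangle^2/\sigma_i=\sum\sigma_i$, almost every $z_1$ lies in the Cameron–Martin space of $G$. Translation by such a vector preserves the null sets of $G$.

For almost every $z$, we have $s^*(z+\theta)=s^*(z)$ for $G$-almost all $\theta$. The same is consequently true with $\theta-z_1$ in place of $\theta$. By Fubini's theorem there is a fixed $\theta_0$ such that $s^*(z)=s^*(z-z_1+\theta_0)$ almost surely. The right member is a function of $y$, which proves the theorem.

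> ¹ No novelty is claimed for this theorem. The use of concentration on the Cameron–Martin space of a normal distribution is Luschgy's [9], and the passage from almost invariance to invariance follows [8, section 6.5].

Two familiar kinds of error show what can happen otherwise. In both, $n=2$ and $F$ is symmetric. The substitution $(z_1,z_2)\mapsto(-z_2,-z_1)$ then shows that Pitman's estimate is $\bar x$, so that $V_2=\tau/2$.

First let $H=L^2[0,1]$, and let the error start at zero and make independent symmetric jumps $\pm1$ at the times of a Poisson process of rate one. Its covariance is that of Brownian motion, and $V_2=1/4$. The curve $x_1-x_2$ reveals the jump times of the two errors together. For fixed $\theta$, these times are almost surely Lebesgue points of $\theta$. At each such time $t$,

$$\lim_{k\to\infty}k\left[\int_t^{t+1/k}x_1-\int_{t-1/k}^t x_1\right]$$

is the jump of $z_1$. This determines $z_1$, and hence $\theta$. Thus $\bar V_2=0$.

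Next let $z_j=\lambda_j^{1/2}\gamma_j$, where $\gamma_j$ is normal with covariance $\Sigma$, and $\lambda_j$ is an independent positive nonconstant variable of mean one. Student errors of finite variance have this form. Suppose $\sum\sigma_i=\infty$. Given $\lambda_1,\lambda_2$, the variables

$$\sigma_i^{-1}\langle x_1,e_i\rangle\langle x_1-x_2,e_i\rangle$$

are independent, with means $\lambda_1\sigma_i$ and summable variances. Their partial sums, divided by those of the $\sigma_i$, converge almost surely to $\lambda_1$. Similarly $\lambda_2$ is determined. The estimate $(\lambda_2x_1+\lambda_1x_2)/(\lambda_1+\lambda_2)$ then gives the upper bound in

$$\bar V_2=\tau\,E\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}<\frac\tau2. \tag{2.5}$$

For the lower bound, disclose the $\lambda_j$, take increasingly diffuse normal *a priori* distributions on the first $k$ coordinates, and then let $k\to\infty$. So for these errors the mean of two observations is minimax if and only if $\sum\sigma_i<\infty$.

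## 3. Comparison of the risks for consecutive sample sizes

One observation can always be spent to provide an origin. This elementary device requires neither moments nor a quadratic loss.

**THEOREM 3.1.** *For every error distribution and every nonnegative Borel loss $W(g-\theta)$, the corresponding risks satisfy $V_{n+1}\le\underline V_n$.*

PROOF. If $g$ is any estimate from $n$ observations, then

$$x_0+g(x_1-x_0,\dots,x_n-x_0) \tag{3.1}$$

is an estimate from $n+1$ observations with the translation property. Its risk is the expected risk of $g$ when $\theta$ is distributed as $-z_0$. Take the infimum over $g$.

In the example of [2] where $V_1=\infty$ and $\bar V_1=0$, it follows that $V_2=0$. For the quadratic loss, theorem 2.1 allows the extra observation to serve as an origin and to contribute to the estimate as well.

**THEOREM 3.2.** *For the loss (1.1), $V_1=\bar V_1=\tau$, and for all $n$,*

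$$(n+1)V_{n+1}\le n\bar V_n\le nV_n. \tag{3.2}$$

PROOF. If $n=1$, independence and almost invariance give $s^*(z_1)=s^*(z_1+z_2)=s^*(z_2)$ almost surely. Thus $s^*$ is almost surely constant, and $\bar V_1=\tau=V_1$.

For general $n$, take $n+1$ observations, and let $x^{(j)}$ denote the sample with $x_j$ omitted. Each estimate

$$g_j(x)=x_j+g^*(x^{(j)}-x_j)$$

has the translation property. Since $z_j$ is independent of $z^{(j)}$, almost invariance gives $g_j(z)=g^*(z^{(j)})$ almost surely.

Write the Hoeffding decomposition $g^*(z^{(j)})=\sum_A\phi_{jA}$, where $A$ ranges over sets of indices not containing $j$.² The empty set contributes nothing, because $g^*$ is unbiased. Terms belonging to different sets are orthogonal, and a nonempty set occurs for at most $n$ values of $j$. Hence

$$E\Big\|\sum_jg_j(z)\Big\|^2=\sum_AE\Big\|\sum_j\phi_{jA}\Big\|^2\le n\sum_{j,A}E\|\phi_{jA}\|^2=n(n+1)\bar V_n.$$

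The average of the $g_j$ therefore has risk at most $n\bar V_n/(n+1)$. Together with (2.3), this proves (3.2).

> ² This step is the variance inequality of Hoeffding [3], used as in [6]. The new point is that it can be applied to the minimax estimate, although that estimate may lack the translation property.

## 4. A class of translation families in which the parameter can be determined exactly

The examples of section 2 concern two observations. The next theorem gives the greatest possible gap for each sample size above one and for every covariance not covered by theorem 2.2.

**THEOREM 4.1.** *Let $\sum\sigma_i=\infty$, $n\ge2$ and $0<\epsilon<1$. There is an $F$ with mean zero and covariance $\Sigma$ such that*

$$V_n\ge(1-\epsilon)^2\tau/n,$$

*while some estimate from $n$ observations equals $\theta$ almost surely for every $\theta$. In particular, $V_{n+1}=\bar V_n=0<V_n$.*

Each coordinate of the error will be recorded in the distributions of infinitely many later coordinates, as the position of a small, rapidly oscillating perturbation of the normal density. The frequencies are chosen so that the differences of the observations reveal little more than the differences of these positions. The first lemma supplies the frequencies.³

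> ³ Spectra with few additive relations are a familiar obstacle to recovering a function from its higher autocorrelations; see [4]. We have borrowed that idea.

**LEMMA 3.** *For $m\ge2$ and $N\ge1$ there are finite symmetric sets $S_1,\dots,S_N$ of nonzero integers with the following properties.*

1. *For any $l_1,\dots,l_m$, there are $t_j\in S_{l_j}$ with $\sum t_j=0$.*
2. *If the $l_j$ are distinct, $t_j\in S_{l_j}\cup\{0\}$, and $\sum t_j=0$, then either all the $t_j$ vanish or none does.*

PROOF. Put $b_k=2^{k-1}$ for $k<m$ and $b_m=1-2^{m-1}$. Assign distinct positive integral powers $M_A$ of $2^m$ to the tuples $A\in\{1,\dots,N\}^m$, and let

$$S_l=\{\pm M_Ab_k:\ A_k=l\}.$$

For part 1, take $A=(l_1,\dots,l_m)$ and $t_j=M_Ab_j$.

For part 2, write each nonzero $t_j$ as $\pm M_Ab_k$ with $A_k=l_j$. Different $j$ give different pairs $(A,k)$. Thus $\sum_AM_Aw_A=0$, where $w_A=\sum_k\epsilon_{Ak}b_k$ and $\epsilon_{Ak}\in\{0,\pm1\}$. Since $|w_A|<2^m$, every $w_A$ is zero. If $\epsilon_{Am}=0$, all the $\epsilon_{Ak}$ vanish, because a power of two exceeds the sum of the smaller ones. Otherwise none vanishes, because $|b_m|=b_1+\dots+b_{m-1}$. So if any $t_j$ is nonzero, $m$ of them are.

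**LEMMA 4.** *Let $m\ge2$ and $\epsilon>0$, and let $a_1,a_2,\dots$ be positive, with $\sum a_i^2<\infty$ and $\sum a_i=\infty$. There is a sequence $\xi=(\xi_0,\xi_1,\dots)$ of uncorrelated real variables, of mean zero and variance one, whose independent copies $\xi^1,\xi^2,\dots$ have the following properties.*

(a) *If $\bar\xi_0=m^{-1}\sum_{j\le m}\xi_0^j$ and $d=(\xi_i^j-\xi_i^1)_{i\ge0,\,j\le m}$, then*

$$E[\bar\xi_0-E(\bar\xi_0\mid d)]^2\ge(1-\epsilon)/m.$$

(b) *There is a Borel function of the array $x_i^j=a_i\xi_i^j+\theta_i$, $i\ge1$, $j\le m$, which equals $(\xi^1,\dots,\xi^m)$ almost surely for every $(\theta_i)\in\ell^2$.*

(c) *The differences $\xi_i^j-\xi_i^1$, $i\ge1$, $j\le m+1$, determine $\xi^1,\dots,\xi^{m+1}$ almost surely.*

Note that in (b) and (c) the coordinates $\xi_0^j$ are recovered without being observed.

PROOF. Cut the positive integers into consecutive finite intervals $I_1,I_2,\dots$, on each of which $\sum a_i\ge1$. For $k\ge0$, let $B_k$ be the union of those $I_r$ for which $2^k$ is the highest power of two dividing $r$. The $B_k$ partition the positive integers, every element of $B_k$ exceeds $k$, and

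$$\sum_{i\in B_k}a_i=\infty. \tag{4.1}$$

Let $\varphi$ be the standard normal density, and put $\psi(u)=\exp(2\pi\sqrt{-1}\,u)$. Let $h$ be the density of the sum of three independent variables uniform on $[-\frac12,\frac12]$. It is even, continuously differentiable, bounded by one, and supported in $[-\frac32,\frac32]$. Its Fourier transform $(\sin\pi w/\pi w)^3$ has a triple zero at each nonzero integer $w$. For these $w$ and all real $c$,

$$\int u^ph(u-c)\psi(wu)\,du=0,\qquad p=0,1,2. \tag{4.2}$$

Fix a small $\delta>0$. For each $k\ge0$ choose $N_k$ and $T_k$ so that $m^2/N_k$ and $m/T_k^2$ are at most $\delta2^{-k}$. Take sets $S_{kl}$, $l\le N_k$, from lemma 3, and choose $\eta_k>0$ with $\eta_k|S_{kl}|\le\varphi(4)$ for all $l$. Let $\chi_k$ be a homeomorphism of the line onto $(-2,2)$ such that $\chi_k(u)=u/T_k$ for $|u|\le T_k$.

Let the *labels* $L_k$ be independent and uniform on $\{1,\dots,N_k\}$. Let $\xi_0$ be standard normal and independent of them. For $i\in B_k$, given the labels and $\xi_0,\dots,\xi_{i-1}$, let $\xi_i$ have density

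$$\varphi(u)+\eta_k\,h(u-c)\sum_{t\in S_{kL_k}}\psi(\omega_itu),\qquad c=\chi_k(\xi_k). \tag{4.3}$$

The integers $\omega_i\ge i$ will be chosen below. For every $|c|\le2$ this function is real and nonnegative. By (4.2) it is a probability density with mean zero and variance one. The $\xi_i$ are therefore uncorrelated and have the required moments.

For $m$ copies and fixed $k$, write $S^j=S_{kL_k^j}$ and $c_j=\chi_k(\xi_k^j)$. If $i\in B_k$, the conditional density of $(\xi_i^1,\dots,\xi_i^m)$ is

$$\sum_t\psi(\omega_i\,t\cdot u)\,q_t(u\mid c),\qquad q_t(u\mid c)=\prod_{t_j=0}\varphi(u_j)\prod_{t_j\ne0}\eta_kh(u_j-c_j),$$

where $t$ ranges over $\prod_j(S^j\cup\{0\})$.

*Part* (a). Put $d_i=(\xi_i^j-\xi_i^1)_{j\le m}$ and $\mathbf 1=(1,\dots,1)$. The conditional distribution $Q_i(\cdot\mid c)$ of $d_i$, which also depends on the labels, has density

$$\sum_t\psi(\omega_i\,t\cdot u)\int\psi\Big(\omega_iw\sum_jt_j\Big)\,q_t(u+w\mathbf 1\mid c)\,dw \tag{4.4}$$

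on the hyperplane $u_1=0$.

Integration by parts in $w$ shows that a term with $\sum t_j\ne0$ has $L^1$ norm at most $(2\pi\omega_i)^{-1}\|\sum_j\partial_jq_t\|_1$. All these terms together have norm at most $C_k/\omega_i$, where $C_k$ does not depend on $\omega_i$, $c$ or the labels. Choose $\omega_i$ so that $C_k/\omega_i\le\delta2^{-i}$.

Suppose $L_k^1,\dots,L_k^m$ are distinct. By lemma 3, the remaining terms of (4.4) have either $t=0$ or all $t_j\ne0$. Both kinds are unchanged when a multiple of $\mathbf 1$ is added to $c$. If also $\max_j|\xi_k^j|\le T_k$, then $c-c_1\mathbf 1=d_k/T_k\in[-2,2]^m$. Under these two conditions, therefore,

$$\sup_A|Q_i(A\mid c)-Q_i(A\mid d_k/T_k)|\le\delta2^{-i}. \tag{4.5}$$

Define a second sequence $d'$, using the same labels, as follows. Put $d_0'=d_0$. For $i\in B_k$ draw $d_i'$ from $Q_i(\cdot\mid d_k'/T_k)$, with the argument replaced by zero if it lies outside $[-2,2]^m$. By normality, $\bar\xi_0$ is independent of $d_0$ and the labels. It is therefore independent of all of $d'$.

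Construct the two sequences together. At each step, given the joint past, draw $(d_i,d_i')$ from a maximal coupling of their conditional distributions, and then draw $(\xi_i^j)_j$ conditionally on $d_i$. The probability that two copies have equal labels for some $k$ is at most $2\delta$. By Chebyshev's inequality, so is the probability that $|\xi_k^j|>T_k$ for some $j,k$. Applying (4.5) at the first disagreement, we get $P(d\ne d')\le5\delta$.

For any Borel $f$ and any $K>0$, it follows that

$$E[\bar\xi_0-f(d)]^2\ge E\min\{[\bar\xi_0-f(d')]^2,K\}-5\delta K\ge E\min(\bar\xi_0^2,K)-5\delta K.$$

The last step uses independence and the symmetry and unimodality of the normal density. Since $\bar\xi_0$ is normal with variance $1/m$, part (a) follows on choosing $K$ large and then $\delta$ small.

*Part* (b). Fix $k$, and condition on all the labels and on the coordinates of index at most $k$. The vectors $(\xi_i^j)_j$, $i\in B_k$, are then independent. For a vector $t$ of nonzero integers with sum zero, put

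$$Y_i=\psi\Big(\omega_i\sum_jt_jx_i^j/a_i\Big)=\psi\Big(\omega_i\sum_jt_j\xi_i^j\Big).$$

This variable is observable. By (4.2), its conditional mean is

$$\prod_j\big[e^{-2\pi^2\omega_i^2t_j^2}+\eta_k1(t_j\in S^j)\big]=\eta_k^m\,1\Big(t\in\prod_jS^j\Big)+O(e^{-i}). \tag{4.6}$$

The strong law, applied along $B_k$ for each of the countably many $t$, therefore tells which of them lie in $\prod S^j$. At least one does, by lemma 3. Select the first in a fixed enumeration.

For that $t$, (4.2) also gives $E[\xi_i^j\psi(\omega_it_j\xi_i^j)]\to\eta_kc_j$, and hence $E[\xi_i^jY_i]\to\eta_k^mc_j$. The observable variables $U_i=x_i^j(Y_i-\eta_k^m)$ are conditionally independent, with

$$EU_i=a_i[\eta_k^mc_j+o(1)]+\theta_iO(e^{-i}),\qquad E|U_i|^2\le4(a_i^2+\theta_i^2).$$

Their centered series converges almost surely. In view of (4.1),

$$\lim_{l\to\infty}\frac{\sum_{i\in B_k,\ i\le l}U_i}{\sum_{i\in B_k,\ i\le l}a_i}=\eta_k^mc_j. \tag{4.7}$$

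This recovers $\xi_k^j=\chi_k^{-1}(c_j)$ for every $j$ and $k$. The procedure does not involve $\theta$, and it is Borel if its value is defined as zero whenever a step fails.

*Part* (c). Apply (b) to any $m$ of the copies, with $\theta_i=-a_i\xi_i'$, where $\xi'$ is the remaining copy. This sequence is independent of the others and lies almost surely in $\ell^2$. The resulting array is a function of the stated differences. The lemma is proved.

PROOF OF THEOREM 4.1. Choose $q$ so that

$$\sum_{\nu\le q}\sigma_\nu^2\ge(1-\epsilon)\tau. \tag{4.8}$$

Partition the indices above $q$ into $q$ sequences $J_\nu(1),J_\nu(2),\dots$, along each of which the sum of the $\sigma$'s diverges. For each $\nu$, independently, take $\xi$ from lemma 4 with $m=n$ and $a_i=\sigma_{J_\nu(i)}$, and form

$$\sigma_\nu\xi_0e_\nu+\sum_{i\ge1}\sigma_{J_\nu(i)}\xi_ie_{J_\nu(i)}.$$

Let $F$ be the distribution of the sum of these $q$ vectors. Its covariance is $\Sigma$. Independence, part (a) and (4.8) give the bound for $V_n$. Part (b) recovers every coordinate of $z_1$, and so recovers $\theta=x_1-z_1$. The assertion about $V_{n+1}$ follows from theorem 3.2.

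## 5. The sequences of risks which can occur for a given covariance

We can now show that, up to an arbitrarily small error, theorems 2.2 and 3.2 contain all the restrictions on the risks.

**THEOREM 5.1.** *Let $\Sigma$ have infinite rank and trace $\tau$, and let*

$$1=\alpha_1=\beta_1\ge\alpha_2\ge\beta_2\ge\dots\ge\alpha_N\ge\beta_N\ge0.$$

*If $\sum\sigma_i<\infty$, assume also that $\alpha_n=\beta_n$ for all $n\le N$. For every $0<\epsilon<1$ there is an $F$ with mean zero and covariance $\Sigma$ such that*

$$\left|\frac{nV_n}{\tau}-\alpha_n\right|\le2\epsilon,\qquad\left|\frac{n\bar V_n}{\tau}-\beta_n\right|\le2\epsilon,\qquad n\le N. \tag{5.1}$$

The error will be a sum of independent parts, which become recoverable at prescribed places in the sequence (1.2). Two short lemmas are needed.

**LEMMA 5.**⁴ *If the error is a finite sum of independent centered square integrable errors, its $V_n$ is at least the sum of their $V_n$'s. The same holds for $\bar V_n$.*

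PROOF. In (2.3), condition on the differences of each summand separately. This cannot increase the mean square error, and by independence it makes that error additive. For $\bar V_n$, give each summand its own independent random parameter, and let $\theta$ be the sum of these parameters. The same argument in (2.2) shows that the Bayes risk is at least the sum of the separate Bayes risks. Take suprema and apply theorem 2.1.

> ⁴ The assertion about $V_n$ is due to Kagan; see [6].

**LEMMA 6.** *For $m=1$ there are uncorrelated variables $\xi_0,\dots,\xi_4$, of mean zero and variance one, with properties (a) and (c) of lemma 4.*

PROOF. Let $u_1,u_2$ be independent and uniform on $[0,1)$, and let $u_0$ be their sum modulo one. These three variables are pairwise independent. Let $P_1,P_2$ be the orthonormal polynomials of degrees one and two for the uniform distribution, and put

$$\xi=\big(P_1(u_0),\,P_1(u_1),\,P_2(u_1),\,P_1(u_2),\,P_2(u_2)\big).$$

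Part (a) is trivial. For two copies, the differences in (c) give $u_k-u_k'$ and $u_k^2-u_k'^2$ for $k=1,2$. These almost surely determine $u_k$ and $u_k'$, and hence both copies.

PROOF OF THEOREM 5.1. Put $\alpha_{N+1}=0$. Introduce types $\mathrm I_m$, $2\le m\le N$, with weights $\alpha_m-\beta_m$, and types $\mathrm{II}_m$, $1\le m\le N$, with weights $\beta_m-\alpha_{m+1}$. Discard those of weight zero. The weights add to one. The types with $m\ge n$ have total weight $\alpha_n$, and with $\mathrm I_n$ omitted they have total weight $\beta_n$.

Choose $q$ as in (4.8). To each pair consisting of a type and an index $\nu\le q$, assign a sequence $J$ of indices above $q$, the sequences being disjoint, and an independent random sequence $\xi$, as follows.

1. For $\mathrm I_m$, let $\sum\sigma_{J(i)}=\infty$, and use lemma 4 with $a_i=\sigma_{J(i)}$.
2. For $\mathrm{II}_m$ with $m\ge2$, let $J$ be infinite with $\sum\sigma_{J(i)}<\infty$, and use lemma 4 with $a_i=1/i$.
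3. For $\mathrm{II}_1$, let $J$ have four terms, and use lemma 6.

These choices are possible because $\sigma_i\to0$, and because type I occurs only when $\sum\sigma_i=\infty$. If $w$ is the weight of the type, form the part

$$w^{1/2}\sigma_\nu\xi_0e_\nu+\sum_{i\ge1}\sigma_{J(i)}\xi_ie_{J(i)}. \tag{5.2}$$

Let the error be the sum of all these parts, with independent normal coordinates of variance $\sigma_i^2$ at the unused indices. Its covariance is $\Sigma$.

Consider first the lower bounds. By property (a), a part of type $\mathrm I_m$ or $\mathrm{II}_m$, taken alone as the error, has

$$mV_m\ge(1-\epsilon)w\sigma_\nu^2.$$

For type $\mathrm{II}_m$ the same bound holds for $m\bar V_m$, by theorem 2.2. In either case it holds for all earlier terms of (1.2), by theorem 3.2. Lemma 5 and (4.8) now give, for the whole error,

$$nV_n\ge(1-\epsilon)^2\alpha_n\tau,\qquad n\bar V_n\ge(1-\epsilon)^2\beta_n\tau. \tag{5.3}$$

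For the upper bounds, take $n$ observations. If a part has $m<n$, property (c), applied to subsamples of size $m+1$, recovers its $\xi_0$ in every observation. It uses only the differences in that part's own coordinates $J$. Subtract from $\bar x$ the sample means of the first terms of (5.2) for all such parts. The resulting estimate has the translation property, and its risk is

$$\frac1n\Big(\alpha_n\sum_{\nu\le q}\sigma_\nu^2+\sum_{i>q}\sigma_i^2\Big)\le\frac{(\alpha_n+\epsilon)\tau}{n}. \tag{5.4}$$

If the translation property is not required, property (b) permits the same subtraction for the parts of type $\mathrm I_n$, whatever $\theta$ may be. This gives (5.4) with $\beta_n$ in place of $\alpha_n$. Together with (5.3), these bounds prove (5.1).

We have not decided which sequences are attained exactly. Nor have we found a formula for $s^*$, valid for general $F$, as explicit as Pitman's.
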